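# A Short Proof of the Sample Complexity Bounds for Stability Constrained Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does constraining a learned controller to be incrementally stable make imitation sample efficient? Tu, Robey, Zhang and Matni proved sample complexity bounds for stability constrained behavior cloning and for an interactive algorithm, CMILe. We give one short, self-contained proof of both bounds under the original hypotheses. We treat the closed-loop imitation loss as a distance to the expert. Each epoch takes a short step in the sample version of this distance, a union bound compares the sample and population versions, and the triangle inequality adds up the steps. The proof needs no Rademacher complexity, no chaining, and no optimality of the learned policies. Changing one parameter in it also shows that behavior cloning reaches loss $\varepsilon$ from $\tilde O(qT^{1-1/a}/\varepsilon)$ trajectories, where $q$ counts the policy parameters, $T$ is the horizon, and $a\ge1$ is the stability exponent. This is sublinear in $T$ for every $a$.

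## 1 Introduction

In imitation learning, a policy is trained on states visited by one controller and then evaluated on the states that it visits itself. In continuous control, the resulting shift can amplify small training errors exponentially in the horizon. Tu, Robey, Zhang and Matni [1] showed that this does not happen when the expert and the learned policies are *incrementally gain stable* (IGS). Their main theorems bound the imitation loss of IGS-constrained behavior cloning (IGS-BC) and of a multi-epoch algorithm (IGS-CMILe).

The proof in [1], which is the only one we know, first bounds the generalization error along the trajectories of the current data-generating policy. This step uses Rademacher complexity and Dudley's entropy integral. Stability then transfers the bound to the trajectories of the next policy. An induction tracks the resulting errors, comparing each empirical minimizer with a feasible competitor and treating the first, middle and last epochs separately.

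We reverse the order of the two steps. We apply stability on the training sample, and only then generalize, working with the closed-loop loss itself. Behavior cloning shows why this helps. A policy that matches the expert's actions on the training trajectories reproduces those trajectories, so its closed-loop training loss is already zero.

**Related Work.**

*Stability and imitation:* The setting, the algorithm and Theorems 4.3 and 4.4 are from [1]. So are the perturbation estimates behind Propositions 3.2 and A.1, and the point we use to check feasibility. We reprove all of these. Pfrommer et al. [4] replace the stability constraint by derivative matching, and obtain $\tilde O(1/m)$ generalization bounds for their loss from $m$ demonstrations. Simchowitz et al. [5] prove exponential lower bounds for smooth imitators under unknown dynamics, and point out that knowledge of the dynamics can circumvent them. Zhang et al. [6] avoid compounding error through action chunking or noise injection.

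*Trajectory-level analysis:* The observation that a learner follows a deterministic expert until its first mistake is familiar from discrete problems [8]. Foster, Block and Misra [7] control behavior cloning at the level of whole trajectories, and their bound for deterministic experts and finite classes is the closest analogue of our Theorem 4.5. Summing the effects of small mixing steps goes back to conservative policy iteration [10] and SMILe [2], a precursor of DAgger [3]. Our concentration step is the classical relative-deviation argument over a finite cover; see Haussler [9].

**Contributions.** We prove both main theorems of [1] from Jensen's inequality, Markov's inequality and a volume count. The new ingredient is a comparison of sample and population distances between closed-loop losses. It holds for all pairs of stable policies at once, so we never condition on earlier epochs, and the induction on errors becomes a triangle inequality. The argument never uses the training objective, so the theorems hold for any feasible choice of policies. It also gives a faster rate (Theorem 4.5). Appendices A and B contain the complete proof.

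## 2 Problem Statement

Consider the system $x_{t+1}=f(x_t,u_t)$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^d$. For a policy $\pi:\mathbb R^n\to\mathbb R^d$, write $x_t^\pi(\xi)$ for the state at time $t$ under $u_t=\pi(x_t)$ and $x_0=\xi$. Initial conditions are drawn from a distribution $\mathcal D$ on a compact set $X$. Given a horizon $T$ and an expert $\pi_\star$, define
$$
\ell_{\pi}(\xi;\pi_1,\pi_2):=\sum_{t=0}^{T-1}\big\|(\pi_1-\pi_2)(x_t^{\pi}(\xi))\big\|,
\qquad
J_\pi(\xi):=\ell_\pi(\xi;\pi,\pi_\star).
$$
We call $J_\pi$ the *closed-loop loss*. The goal is to bound $\mathbb E J_\pi:=\mathbb E_{\xi\sim\mathcal D}J_\pi(\xi)$ for the learned policy.

Vector norms are Euclidean, all maps are measurable, and $\lesssim$ hides only universal constants. The proofs in [1] compare trajectories with the equilibrium at the origin and use differences of policies as inputs. Accordingly, we take $0\in X$ and allow all inputs in $\mathbb R^d$.

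## 3 Incremental Gain Stability

Fix $a,\zeta,\gamma\ge1$ and $\alpha_0>0$, and put $\tau:=T^{1-1/a}$. The following is the notion of $(a,1,\Psi)$-IGS from [1], with $\Psi=(\alpha_0,\zeta,\gamma)$, applied to a closed loop.

**Definition 3.1 (Stable policy).** Given a policy $\pi$, points $\xi,\xi'\in X$ and inputs $\{u_t\}$, let $y_0=\xi'$, $y_{t+1}=f(y_t,\pi(y_t)+u_t)$, and $z_t:=\|y_t-x_t^\pi(\xi)\|$. We call $\pi$ *stable*, and write $\pi\in\mathcal S$, if for all such choices and all $H\in\mathbb N$,
$$
\sum_{t=0}^{H}\min\{z_t,z_t^a\}\le\zeta\|\xi-\xi'\|^{\alpha_0}+\gamma\sum_{t=0}^{H-1}\|u_t\|.\tag{3.1}
$$

We use stability only through the next estimate.

**Proposition 3.2.** *Let $\pi\in\mathcal S$, and let $S$ be the right side of (3.1) with $H=T$. Then*
$$
\max_{t<T}z_t\le 1\vee S,\qquad \sum_{t<T}z_t\le S+\tau S^{1/a}.
$$

*Proof.* Put $v_t=\min\{z_t,z_t^a\}$, so that $\sum_{t<T}v_t\le S$. If $z_t>1$, then $z_t=v_t\le S$. Otherwise $z_t=v_t^{1/a}$. Hence $z_t\le v_t+v_t^{1/a}$, and concavity gives $\sum_{t<T}v_t^{1/a}\le T(S/T)^{1/a}=\tau S^{1/a}$. ∎

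## 4 Algorithms and Theoretical Results

The hypotheses are those of [1].

**Assumption 4.1 (Regularity).** There are constants $B_0,B_\theta,L_\Delta\ge1$ such that:

- (a) $f(0,0)=0$, and $\|\xi\|\le B_0$ almost surely under $\mathcal D$.
- (b) The policy class is $\Pi=\{p(\cdot,\theta):\theta\in\mathbb R^q,\ \|\theta\|\le B_\theta\}$ for a twice continuously differentiable map $p$.
- (c) $\Pi$ is convex, contains $\pi_\star$, and all its members vanish at $0$.
- (d) The difference of any two members of $\Pi$ is $L_\Delta$-Lipschitz.

**Assumption 4.2 (Stability).** $\pi_\star\in\mathcal S$.

Define
$$
\rho:=\zeta B_0^{\alpha_0},\qquad
L_p:=1\vee\sup_{\|x\|\le\rho,\ \|\theta\|\le B_\theta}\Big\|\frac{\partial^2p}{\partial\theta\,\partial x}\Big\|,\qquad
\bar L:=\max\{B_\theta L_p,L_\Delta\}.
$$
Here the mixed derivative is normed as a linear map from $\mathbb R^q$ to the $d\times n$ matrices with the operator norm. We also abbreviate
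$$
B:=2\rho\bar L\tau,\qquad G:=L_\Delta\gamma\tau,\qquad \bar q:=q\vee\log E,
$$
where $E$ is the number of epochs below. The constants $\rho,\tau,B,G$ are all at least $1$.

We state the algorithm of [1] with its final epoch folded into the loop.

> **Algorithm 1 (CMILe).** The inputs are a budget $m$, a number of epochs $E$ dividing $m$, a mixing rate $\alpha\in(0,1]$, and radii $c_1,\dots,c_{E-2}\ge0$. Draw $E$ batches of $N:=m/E$ i.i.d. initial conditions from $\mathcal D$, and let $\hat{\mathbb E}_k$ denote the average over batch $k$.
>
> Set $\pi_0=\pi_\star$, $c_0=0$ and $w=(1-\alpha)^E$. For $k=0,\dots,E-1$:
>
> 1. If $k<E-1$, set $w_k=0$. If $k=E-1$, set $w_k=w$ and $c_k=\frac w\alpha\,\hat{\mathbb E}_kJ_{\pi_k}$.
> 2. Choose $\hat\pi_k\in\Pi$ to minimize $\hat{\mathbb E}_k\,\ell_{\pi_k}(\cdot\,;\hat\pi_k,\pi_\star)$ subject to
> $$\hat{\mathbb E}_k\,\ell_{\pi_k}(\cdot\,;\hat\pi_k,\pi_k)\le c_k,\tag{4.1}$$
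> $$\pi_{k+1}:=\frac{(1-\alpha)\pi_k+\alpha\hat\pi_k-w_k\pi_\star}{1-w_k}\in\mathcal S.\tag{4.2}$$
>
> Return $\pi_E$.

All three theorems below are under Assumptions 4.1 and 4.2. They remain true if each $\hat\pi_k\in\Pi$ merely satisfies (4.1) and (4.2).

**IGS-Constrained Behavior Cloning.** When $\alpha=E=1$, the algorithm returns a stable policy that interpolates the expert's demonstrations.

**Theorem 4.3 (IGS-BC [1]).** *Let $\alpha=E=1$ and $m\ge4(\rho\bar L)^2T^{2(1-1/a)}q$. With probability at least $1-e^{-q}$,*
$$
\mathbb EJ_{\pi_1}\lesssim L_\Delta\gamma\,(\rho\bar L)^{1/a}\,T^{1-1/a^2}\Big(\frac qm\Big)^{\frac1{2a}}.
$$

**IGS-CMILe.** With several epochs, the trust region (4.1) limits how far each epoch can move.

**Theorem 4.4 (IGS-CMILe [1]).** *Suppose that $\alpha\le\min\{1/2,1/G\}$, that $E\ge\frac1\alpha\log\frac1\alpha$, and that*
$$
m\ge4(\rho\bar L)^2\,T^{2(1-1/a)}E^{2a+1}\bar q,\qquad
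c_k\lesssim\rho\bar L\,T^{1-1/a}\sqrt{E\bar q/m}\quad(1\le k\le E-2).
$$
*Then every epoch is feasible, and with probability at least $1-e^{-q}$,*
$$
\mathbb EJ_{\pi_E}\lesssim L_\Delta\gamma\,(\rho\bar L)^{1/a^2}\,T^{(1-1/a)(1+1/a^2)}\Big(\frac{E^{2a+1}\bar q}{m}\Big)^{\frac1{2a^2}}.
$$

In [1], the factor $4$ in the two conditions on $m$ is an unspecified universal constant.

**Faster rates.** The proof uses a cover of the parameter set whose radius is free. A finer cover gives the following.

**Theorem 4.5 (Fast rate).** *Suppose that $w\le\alpha$, and that $w,c_1,\dots,c_{E-2}$ are all at most $(Gm)^{-a}$. With probability at least $1-e^{-q}$,*
$$
\mathbb EJ_{\pi_E}\lesssim a\rho\bar L\,T^{1-1/a}\,\frac{E^2q\log(3Gm)}{m}.
$$

Behavior cloning satisfies these conditions automatically, because $w=0$. With the other problem constants fixed, it therefore reaches loss $\varepsilon$ from $\tilde O(qT^{1-1/a}/\varepsilon)$ trajectories. Theorem 4.3 asks for order $qT^{2a(1-1/a^2)}\varepsilon^{-2a}$ trajectories, which is sublinear in $T$ only for $a<(1+\sqrt{17})/4$. CMILe attains the new rate up to logarithms with $\alpha=1/2$, $E$ of order $a\log(Gm)$, and trust regions as small as the theorem requires.

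## 5 Conclusions and Future Work

The guarantees of [1] follow from the fact that CMILe starts at the expert and takes short steps among stable policies. Because the training objective plays no role, they cannot show any benefit from minimizing it. Explaining the advantage of CMILe over behavior cloning seen in the experiments of [1] will require an argument that does use the objective.

## References

1. S. Tu, A. Robey, T. Zhang, N. Matni. On the sample complexity of stability constrained imitation learning. *L4DC*, 2022. Numbered results refer to arXiv:2102.09161.
2. S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
3. S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
4. D. Pfrommer, T. Zhang, S. Tu, N. Matni. TaSIL: Taylor series imitation learning. *NeurIPS*, 2022. arXiv:2205.14812.
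5. M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. *COLT*, 2025. arXiv:2503.09722.
6. T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. *ICLR*, 2026. arXiv:2507.09061.
7. D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024. arXiv:2407.15007.
8. N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
9. D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation* 100:78–150, 1992.
10. S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

## A Incremental Gain Stability Proofs

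Put
$$\omega(s):=2G(s+s^{1/a}).$$
This function is increasing and concave, with $\omega(0)=0$. In particular, $\omega(Cs)\le C\omega(s)$ for $C\ge1$. It is a modulus of continuity for the closed-loop loss.

**Proposition A.1.** *Let $\pi=p(\cdot,\theta)$ and $\pi'=p(\cdot,\theta')$ be stable, with $\|\theta\|,\|\theta'\|\le B_\theta$. Let $\xi\in X$ satisfy $\|\xi\|\le B_0$. Then:*

- (a) $|J_{\pi}(\xi)-J_{\pi'}(\xi)|\le\omega\big(\ell_\pi(\xi;\pi',\pi)\big)$.
- (b) $J_\pi(\xi)\le B$ *and* $\ell_\pi(\xi;\pi',\pi)\le B\|\theta-\theta'\|/B_\theta$.

*Proof.* Write $x_t=x_t^\pi(\xi)$, $x_t'=x_t^{\pi'}(\xi)$ and $s=\ell_\pi(\xi;\pi',\pi)$.

(a) The sequence $x_t$ is the trajectory of $\pi'$ perturbed by the inputs $u_t=(\pi-\pi')(x_t)$, and $\sum_{t<T}\|u_t\|=s$. Proposition 3.2 for $\pi'$, with $S=\gamma s$, gives $\sum_{t<T}\|x_t-x_t'\|\le\gamma\tau(s+s^{1/a})$. Since $\pi'-\pi_\star$ is $L_\Delta$-Lipschitz,
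$$
\|(\pi-\pi_\star)(x_t)-(\pi'-\pi_\star)(x_t')\|\le\|u_t\|+L_\Delta\|x_t-x_t'\|.
$$
Summing over $t<T$ gives $|J_\pi(\xi)-J_{\pi'}(\xi)|\le s+G(s+s^{1/a})\le\omega(s)$.

(b) The trajectory of $\pi$ from the origin is identically zero. Comparing $x_t$ with it in Proposition 3.2, with no inputs and $S\le\rho$, gives
$$\max_{t<T}\|x_t\|\le\rho,\qquad \sum_{t<T}\|x_t\|\le2\rho\tau.$$
Both $\pi-\pi_\star$ and $\pi'-\pi$ vanish at $0$. The first is $L_\Delta$-Lipschitz. The second is $L_p\|\theta-\theta'\|$-Lipschitz on the ball of radius $\rho$, as one sees by integrating the mixed derivative from $\theta$ to $\theta'$. Therefore $J_\pi(\xi)\le2\rho\tau L_\Delta\le B$ and $s\le2\rho\tau L_p\|\theta-\theta'\|\le B\|\theta-\theta'\|/B_\theta$. ∎

## B Proof of Theorems 4.3 and 4.4

On $\Pi\cap\mathcal S$, define the pseudometrics
$$
D(\pi,\pi'):=\mathbb E\,|J_\pi-J_{\pi'}|,\qquad \hat D_k(\pi,\pi'):=\hat{\mathbb E}_k|J_\pi-J_{\pi'}|.
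$$
Since $J_{\pi_\star}=0$, the imitation loss is the distance to the expert: $\mathbb EJ_\pi=D(\pi,\pi_\star)$.

### B.1 Uniform Convergence

For a radius $r\in(0,1]$, put
$$
\lambda:=2q\log(3/r)+\log(2E)+q,\qquad \eta:=6\,\omega(Br)+\frac{2B\lambda}{N}.
$$

**Proposition B.1.** *With probability at least $1-e^{-q}$, for every batch $k$ and on all pairs of policies in $\Pi\cap\mathcal S$,*
$$
D\le2\hat D_k+\eta\qquad\text{and}\qquad\hat D_k\le2D+\eta.\tag{B.1}
$$

*Proof.* First fix a batch and a pair $\pi,\pi'$. By Proposition A.1(b), $Z=|J_\pi-J_{\pi'}|/B$ lies in $[0,1]$. On this interval, $e^{-z}\le1-z/2$ and $e^z\le1+2z$. So $\mathbb Ee^{-Z}\le e^{-D/(2B)}$ and $\mathbb Ee^{Z}\le e^{2D/B}$. By independence within the batch, both
$$
\exp\big(N(D/2-\hat D_k)/B\big)\qquad\text{and}\qquad\exp\big(N(\hat D_k-2D)/B\big)
$$
have mean at most $1$. By Markov's inequality, with probability at least $1-2e^{-\lambda}$ neither exceeds $e^\lambda$. In that case (B.1) holds for this pair with $2B\lambda/N$ in place of $\eta$.

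Now take a maximal set of parameters of policies in $\Pi\cap\mathcal S$ whose pairwise distances exceed $rB_\theta$. The balls of radius $rB_\theta/2$ around its points are disjoint and lie in a ball of radius $(1+r/2)B_\theta$, so it has at most $(3/r)^q$ points. A union bound over its pairs and the $E$ batches has failure probability at most $2E(3/r)^{2q}e^{-\lambda}=e^{-q}$.

By maximality and Proposition A.1, every $J_\pi$ with $\pi\in\Pi\cap\mathcal S$ is within $\omega(Br)$, pointwise in $\xi$, of the loss of a policy from this set. Rounding both members of a pair thus changes $D$ and $\hat D_k$ by at most $2\omega(Br)$ each. This costs at most $6\omega(Br)$ in either inequality. ∎

### B.2 Proof

All of our rates come from one deterministic statement.

**Theorem B.2.** *Suppose that $w\le\alpha$. Then every epoch of Algorithm 1 is feasible. Whenever (B.1) holds, any feasible choices of $\hat\pi_0,\dots,\hat\pi_{E-1}$ give*
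$$
\mathbb EJ_{\pi_E}\le\beta+2\,\omega(8w\beta),\qquad\text{where}\quad\beta:=E\eta+2\sum_{k=0}^{E-2}\omega(\alpha c_k).
$$

*Proof.* The update (4.2) can be written as
$$
(1-w_k)(\pi_{k+1}-\pi_k)=\alpha(\hat\pi_k-\pi_k)+w_k(\pi_k-\pi_\star).\tag{B.2}
$$

**Feasibility.** Suppose $\pi_k\in\Pi\cap\mathcal S$, as is true for $k=0$. The choice $\hat\pi_k=\pi_k+\frac{w_k}{\alpha}(\pi_\star-\pi_k)$ lies in $\Pi$ by convexity, satisfies (4.1), and gives $\pi_{k+1}=\pi_k\in\mathcal S$. So epoch $k$ is feasible.

Any feasible choice keeps $\pi_{k+1}$ in $\Pi\cap\mathcal S$, by (4.2) and convexity. For the last epoch, note that $\pi_E=\sum_{k=0}^{E-1}\frac{\alpha(1-\alpha)^{E-1-k}}{1-w}\hat\pi_k$ is also a convex combination.

**Summing the steps.** Let $s_k:=\hat{\mathbb E}_k\,\ell_{\pi_k}(\cdot\,;\pi_{k+1},\pi_k)$. Proposition A.1(a) and Jensen's inequality give $\hat D_k(\pi_{k+1},\pi_k)\le\omega(s_k)$. By (B.1),
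$$
D(\pi_{k+1},\pi_k)\le2\omega(s_k)+\eta.\tag{B.3}
$$
For $k\le E-2$, (B.2) and (4.1) give $s_k\le\alpha c_k$. Since $\pi_0=\pi_\star$, the triangle inequality yields
$$D(\pi_{E-1},\pi_\star)\le\beta-\eta.$$
Then (B.1) gives $\hat{\mathbb E}_{E-1}J_{\pi_{E-1}}=\hat D_{E-1}(\pi_{E-1},\pi_\star)\le2\beta$. By (B.2), (4.1) and the definition of $c_{E-1}$,
$$
(1-w)s_{E-1}\le\alpha c_{E-1}+w\,\hat{\mathbb E}_{E-1}J_{\pi_{E-1}}=2w\,\hat{\mathbb E}_{E-1}J_{\pi_{E-1}}\le4w\beta.
$$
As $w\le\min\{\alpha,1-\alpha\}\le1/2$, we get $s_{E-1}\le8w\beta$. Adding (B.3) for $k=E-1$ to the bound on $D(\pi_{E-1},\pi_\star)$ completes the proof. ∎

*Proof of Theorems 4.3 and 4.4.* Choose $r=\sqrt{\bar q/N}$, and put $\Gamma:=Br$ and $\nu:=E\Gamma^{1/a}$. In both theorems, the condition on $m$ says exactly that $\nu\le1$. Hence $r\le\Gamma\le1$.

We have $\lambda\le\bar q\,(2\log(3/r)+3)\le7\bar q/r$, so $2B\lambda/N\le14\Gamma$. Since $\omega(s)\le4Gs^{1/a}$ for $s\le1$, it follows that $\eta\le38\,G\Gamma^{1/a}$. We work on the event of Proposition B.1.

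For Theorem 4.3, $w=0$ and $\beta=\eta$. Theorem B.2 gives
$$
\mathbb EJ_{\pi_1}\le38\,G\Gamma^{1/a}=38\,L_\Delta\gamma\,(2\rho\bar L)^{1/a}\,\tau^{1+1/a}\Big(\frac qm\Big)^{\frac1{2a}},
$$
and $\tau^{1+1/a}=T^{1-1/a^2}$.

For Theorem 4.4, the condition on the radii says that $c_k\lesssim\Gamma$, so $\beta\lesssim G\nu$. Also $w\le e^{-\alpha E}\le\alpha\le1/G$, so Theorem B.2 applies and $w\beta\lesssim\nu$. Therefore
$$
\mathbb EJ_{\pi_E}\lesssim G\nu+\omega(\nu)\lesssim G\nu^{1/a}
=L_\Delta\gamma\,(2\rho\bar L)^{1/a^2}\,\tau^{1+1/a^2}\Big(\frac{E^{2a+1}\bar q}{m}\Big)^{\frac1{2a^2}},
$$
and $\tau^{1+1/a^2}=T^{(1-1/a)(1+1/a^2)}$. ∎

## C Extensions

Nothing in this appendix is needed for Theorems 4.3 and 4.4.

*Proof of Theorem 4.5.* Choose $r=(Gm)^{-a}$. For $s\ge1$ we have $\omega(rs)\le4Gr^{1/a}s=4s/m$. Thus $\omega(Br)\le4B/m$, and $\omega(\alpha c_k)\le4/m$ for $k\le E-2$. Since $E\le m$, we also have $\lambda\lesssim aq\log(3Gm)$. Hence
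$$\beta\lesssim \frac{aBE^2q\log(3Gm)}{m}.$$
Finally, $\omega(8w\beta)\le\omega(r(1+8\beta))\le4/m+32\beta$. Proposition B.1 and Theorem B.2 give the claim. ∎

**Other policy classes.** Theorem E.5 of [1] is phrased for general convex classes, through a uniform deviation bound. The same summation recovers it. Suppose that $w\le\alpha$, and that in each epoch the sample and population means of $\ell_{\pi_k}(\cdot\,;\pi,\pi')$ differ by at most $\Gamma_0$ for all $\pi\in\Pi$ and $\pi'\in\{\pi_k,\pi_\star\}$. This is the event on which [1] works.

Proposition A.1(a) does not use the parametrization, and it gives $D(\pi_{k+1},\pi_k)\le\omega(\mathbb E\,\ell_{\pi_k}(\cdot\,;\pi_{k+1},\pi_k))$. By (B.2) and (4.1),
$$\mathbb EJ_{\pi_{E-1}}\le R:=\sum_{k=0}^{E-2}\omega(\alpha c_k+\alpha\Gamma_0).$$
Consequently $\alpha c_{E-1}\le w(R+\Gamma_0)$, and one more use of (B.2) gives
$$
\mathbb EJ_{\pi_E}\le R+\omega\Big(\frac{2wR+2\alpha\Gamma_0}{1-w}\Big).
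$$
Under that theorem's hypothesis $c_k+\Gamma_0\le1$, each term of $R$ is at most $4G(\alpha c_k+\alpha\Gamma_0)^{1/a}$. The partial sums of $R$ and the last display then imply its bounds for the intermediate and final policies.
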